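# Optimal Simultaneous Validation of Subspaces in Signal Denoising and Best Basis Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of length $N$ is observed in white Gaussian noise of known variance, and the energy it leaves outside a subspace is to be bounded. Beheshti and Dahleh gave approximate bounds for one subspace fixed in advance. We identify the best probability with which such bounds can hold for a whole finite family $\mathcal F$ of subspaces. It is a Gaussian probability $Q_{\mathcal F}(\alpha)$ determined by the residual directions of the family. No estimator exceeds this probability, uniformly in the signal, with errors of at most $\alpha$ standard deviations of the data error. The original bounds attain it, up to $\epsilon$ in probability and a factor $1+\epsilon$ in $\alpha$, if each subspace is spanned by part of one of at most $e^{\alpha^2/\epsilon}$ orthonormal bases and has codimension at least $C_\epsilon\alpha^2$. The signal and the number of subspaces are otherwise unrestricted. For all spans of at most $m$ vectors of one basis, with $m\to\infty$ and $m=o(N)$, the optimal $\alpha$ is asymptotic to $\sqrt{2m/\pi}$. The union bound requires $\sqrt{2m\log(N/m)}$.**

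**For an arbitrary finite family, we also find the minimax squared error of estimating all the distances from the signal to the subspaces, up to a factor logarithmic in the largest codimension. Both ends of the resulting range occur.**

***Index Terms*—Best basis, minimax estimation, signal denoising, simultaneous confidence bounds.**

## I. Introduction

Projecting noisy data on a subspace removes much of the noise, but it also removes part of the signal. The energy of that part is not observed, and an assessment of the reconstruction requires bounds on it. In practice the subspace, and often the basis, is chosen after the data are seen. Bounds that hold for all competing subspaces at once remain valid under any such choice.

Theorem 1 of Beheshti and Dahleh [1] bounds the discarded energy by inverting a Gaussian approximation of the data error. Its validation probability is $Q(\alpha)=\Pr\{|\mathcal N(0,1)|\le\alpha\}$. The theorem concerns one fixed subspace of large codimension. It does not cover the subspaces obtained by sorting the observed coefficients, to which [1] applies it.

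Related bounds underlie the confidence balls of Li [2] and of Beran and Dümbgen [3]. Birgé [4] proved nonasymptotic inequalities for a single noncentral Chi-square variable, and Baraud [5] combined them over a family by a weighted union bound. Rohde and Dümbgen [6] developed a multiscale method for nested subspaces. For general families they also use a union bound.

This paper replaces $Q(\alpha)$ by a probability $Q_{\mathcal F}(\alpha)$ that depends on the geometry of the family. Theorem 1 shows that the intervals of [1] asymptotically attain this probability simultaneously, provided the codimensions are large compared with $\alpha^2$ and the logarithm of the number of bases is $O(\alpha^2)$. Theorem 2 shows that no estimator does better, for any finite family. Together they determine the optimal common critical value, including its leading constant.

A common multiple of the standard deviation can be wasteful when the discarded energy is small. Theorem 3 therefore considers the best uniform accuracy for the distances to the subspaces. It applies to every finite family and has a logarithmic gap, which we show cannot be removed from its statement. Throughout, the noise is Gaussian and its variance is known.

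Sections II and III describe the problem and the existing methods. Section IV introduces the residual directions. Section V gives the simultaneous bounds and their converse, and Section VI evaluates them for nested subspaces and best basis search. Section VII treats arbitrary families, and Section VIII concludes.

## II. Denoising Problem and Families of Subspaces

After division by the noise level, the data are

$$y=\theta+w,\qquad \theta\in\mathbb R^N,\quad w\sim\mathcal N(0,I_N).\tag{1}$$

Let $\mathcal F$ be a finite nonempty family of proper subspaces. For $S\in\mathcal F$, let $\Pi_S$ be the orthogonal projection on $S$, and put $P_S=I-\Pi_S$ and $d_S=N-\dim S$. Omitting the factor $1/N$ used in [1], define

$$
\begin{aligned}
\textbf{Data error:}\quad &x_S=\|P_Sy\|^2\\
\textbf{Discarded energy:}\quad &q_S=\|P_S\theta\|^2\\
\textbf{Reconstruction error:}\quad &z_S=\|\theta-\Pi_Sy\|^2=q_S+\|\Pi_Sw\|^2.
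\end{aligned}\tag{2}
$$

The quantity $q_S$ is $\|\Delta_{S_m}\|_2^2$ in [1]. The error of its unbiased estimate is

$$\xi_S=x_S-d_S-q_S=2\langle P_S\theta,w\rangle+H_S,\qquad H_S=\|P_Sw\|^2-d_S,\tag{3}$$

and it has variance $s_S^2=4q_S+2d_S$.

We say that $\mathcal F$ is *drawn from $L$ bases* if there are $L$ orthonormal bases such that each member of $\mathcal F$ is spanned by part of one of them. The letters $C,c$ denote positive absolute constants that may change between occurrences. The vectors $g,g',w'$ are standard Gaussian. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## III. Existing Validation Methods

The method of [1] accepts the values of $q_S\ge0$ for which

$$|\xi_S|\le\alpha s_S.\tag{4}$$

These values form an interval $I_S(\alpha)$. It is the nonnegative part of the interval with endpoints

$$x_S-d_S+2\alpha^2\pm2\alpha\sqrt{\alpha^2+x_S-d_S/2},\tag{5}$$

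and it is empty if the endpoints are not real.

A union bound, as in [5] and [6, Sec. 4], leads to $\alpha\approx\sqrt{2\log|\mathcal F|}$. The chaining bound of Krahmer, Mendelson, and Rauhut [8] controls $\max_S|H_S|$ through operator-norm distances. Distinct coordinate projections are all at distance one, so in one basis this bound has the same order as the union bound.

Minimax rates for a single norm are given in [7]. The lower bounds for Gaussian chaos in [9] and [10] concern the noise process itself, and do not by themselves limit other estimators.

General Gaussian approximations of maxima are developed in [11]–[13]. We use their interpolation technique on a small subfamily. The additional work is to show that such a subfamily represents all of $\mathcal F$ with a negligible error, for every signal.

## IV. Residual Directions

### A. Validation Probability of a Family

For $v\in\mathbb R^N$, define

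$$u_S(v)=\frac{P_Sv}{\|P_Sv\|},\qquad Z(v,g)=\max_{S\in\mathcal F}|\langle u_S(v),g\rangle|,\tag{6}$$

with $u_S(v)=0$ if $P_Sv=0$. Set

$$Q_{\mathcal F}(\alpha)=\inf_v\Pr\{Z(v,g)\le\alpha\},\qquad W=\sup_v\mathrm E\,Z(v,g).\tag{7}$$

For a single subspace, $Q_{\mathcal F}=Q$. The definition is analogous to the post-selection constant of [14], except that here the directions depend on the signal.

### B. Standard Tools

We use the following results; see [15] and, for the last assertion, [16].

**(G)** If $f$ is 1-Lipschitz, then $\Pr\{f(g)-\mathrm Ef(g)>t\}\le e^{-t^2/2}$ for $t\ge0$. The expected maximum of $n$ such centered variables is at most $\sqrt{2\log n}$.

**(B)** For a matrix $B$, a vector $b$, and $t\ge1$, with probability at least $1-e^{-t^2}$,
$$|g^TBg-\operatorname{tr}B+\langle b,g\rangle|\le C(\|B\|_F+\|b\|)t+C\|B\|t^2 .$$

**(S)** A finite set $U$ with $\mathrm E\max_{u\in U}|\langle u,g\rangle|\le a$ is covered by $\exp(Ca^2/\rho^2)$ balls of radius $\rho$ centered in $U$.

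**(V)** A class of subsets of an $n$-point set with Vapnik–Chervonenkis (VC) dimension at most $\nu$ has at most $\sum_{j\le\nu}\binom nj$ members. For any probability measure and $0<\delta\le1$, a subclass whose pairwise symmetric differences have measure greater than $\delta$ has at most $e(\nu+1)(2e/\delta)^\nu$ members.

### C. Two Preliminary Bounds

*Lemma 1:* We have $Q_{\mathcal F}\le Q$ and $W\ge\sqrt{2/\pi}$. For every $v$, every orthogonal projection $V$, and $t\ge0$,

$$\Pr\{Z(v,Vg)>W+t\}\le e^{-t^2/2}.\tag{8}$$

For $0<p<1$, the number $\alpha_p=\inf\{\alpha:Q_{\mathcal F}(\alpha)\ge p\}$ satisfies

$$W-\sqrt{2\log(1/p)}\le\alpha_p\le W+\sqrt{2\log(1/(1-p))}.\tag{9}$$

*Proof:* For the first claims, take $v$ outside some $S\in\mathcal F$. The function $Z(v,\cdot)$ is convex and 1-Lipschitz, so Jensen's inequality gives $\mathrm EZ(v,Vg)\le W$. Apply (G) to its upper and lower tails. ♢

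The next lemma is the symmetrization and self-bounding argument of [8], written in terms of $W$.

*Lemma 2:* Let $V$ be an orthogonal projection, and let $\mathcal B\subset\mathcal F$ satisfy $\|P_SV\|_F\le h$ for $S\in\mathcal B$. For $t\ge1$, with probability at least $1-e^{-t^2}$,

$$\max_{S\in\mathcal B}\Big|\|P_SVw\|^2-\|P_SV\|_F^2\Big|\le C(W+t)(h+W+t).\tag{10}$$

*Proof:* Call the maximum $Y(w)$, and let $w'$ be independent of $w$. The vectors $g=(w+w')/\sqrt2$ and $g'=(w-w')/\sqrt2$ are independent, and
$$\big|\|P_SVw\|^2-\|P_SVw'\|^2\big|=2|\langle P_SVg,Vg'\rangle|\le2\big(h+\sqrt{Y(g)}\big)Z(Vg,Vg').$$
By Jensen's inequality and (8), for $p\ge1$,
$$\|Y\|_{L^p}\le C(W+\sqrt p)\big(h+\|Y\|_{L^p}^{1/2}\big).$$
Solve this inequality and apply Markov's inequality with $p=t^2$. ♢

## V. Simultaneous Bounds on the Discarded Energy

### A. Attainable Validation Probability

*Theorem 1:* For every $0<\epsilon<1$ there is a constant $C_\epsilon$ with the following property. Let $\alpha>0$, and let $\mathcal F$ be drawn from $L$ bases, where
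$$\log L\le\alpha^2/\epsilon,\qquad \min_{S\in\mathcal F}d_S\ge C_\epsilon\alpha^2.$$
Then, for every $\theta\in\mathbb R^N$,

$$\Pr\big\{q_S\in I_S((1+\epsilon)\alpha)\text{ for all }S\in\mathcal F\big\}\ge Q_{\mathcal F}(\alpha)-\epsilon.\tag{11}$$

*Proof:* In Appendix A. ♢

For one subspace, this is a uniform version of Theorem 1 of [1]. Passing to a family adds no condition on $|\mathcal F|$. The proof gives $C_\epsilon=C\epsilon^{-40}$, so the result is intended for large codimensions. We have not optimized this constant.

The order $\alpha^2$ in the codimension condition is needed for these intervals. Take $\theta=0$ and $M\to\infty$ subspaces that discard disjoint sets of $d=o(\log M)$ coordinates. Then $\alpha_p\le(1+o(1))\sqrt{2\log M}$, while $\max_S\xi_S\ge(2-o(1))\log M$ with probability tending to one. This is much larger than $\alpha_p\sqrt{2d}$.

### B. Converse for All Estimators

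*Theorem 2:* Let $\mathcal F$ be any finite family, and let $\alpha,b\ge0$ be finite. Suppose that estimators $\hat q_S(y)$ satisfy

$$\Pr\big\{|\hat q_S-q_S|\le2\alpha\sqrt{q_S}+b\text{ for all }S\in\mathcal F\big\}\ge p\tag{12}$$

for every $\theta$. Then $p\le Q_{\mathcal F}(\alpha)$.

Since $\alpha s_S\le2\alpha\sqrt{q_S}+\alpha\sqrt{2N}$, this applies to every procedure with the accuracy (4), however it uses the data.

*Proof:* Fix $v$ and draw $\theta=\lambda v+h$, where $h\sim\mathcal N(0,\kappa^2I)$. For each $S$ with $P_Sv\ne0$, put
$$T_S=\frac{\hat q_S-\lambda^2\|P_Sv\|^2}{2\lambda\|P_Sv\|}.$$
Expanding $q_S$ shows that, on the event in (12),
$$|T_S-\langle u_S(v),h\rangle|\le\alpha+\frac{2\alpha\|h\|+\|h\|^2+b}{2\lambda\|P_Sv\|}.$$
Thus, for any $\eta>0$, all the left sides are at most $\alpha+\eta$ with probability at least $p-o(1)$ as $\lambda\to\infty$.

Given $y$, the vector $h$ is Gaussian with covariance $\gamma^2I$, where $\gamma^2=\kappa^2/(1+\kappa^2)$. Anderson's inequality [17] states that a translate of a symmetric convex set has the largest Gaussian probability when it is centered at the mean. Applied to $(\langle u_S(v),h\rangle)_S$ and a cube, it gives
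$$p\le\Pr\{\gamma Z(v,g)\le\alpha+\eta\}.$$
Let $\kappa\to\infty$ and $\eta\to0$, and take the infimum over $v$. ♢

### C. Optimal Choice of $\alpha$

Let $\alpha_p^*$ be the infimum of the $\alpha$ for which some estimators satisfy $|\hat q_S-q_S|\le\alpha s_S$ for all $S\in\mathcal F$, with probability at least $p$ for every $\theta$.

*Corollary 1:* Fix $0<p<1$. Consider a sequence of families drawn from $L$ bases, with $\log L=O(W^2)$ and $W^2=o(\min_Sd_S)$. Then $\alpha_p^*/\alpha_p\to1$, and the intervals (5) attain this limit.

*Proof:* Theorem 2 gives $\alpha_p^*\ge\alpha_p$. By Lemma 1, $\alpha_p/W$ lies between two positive constants depending only on $p$.

By [18], if a symmetric convex set has standard Gaussian measure at least $Q(a)$, then its dilation by $\lambda\ge1$ has measure at least $Q(\lambda a)$. Hence, for each $\delta>0$, we have $Q_{\mathcal F}((1+\delta)\alpha_p)\ge p+\epsilon$ for some $\epsilon>0$ depending only on $p$ and $\delta$. Decrease $\epsilon$ so that $\epsilon\le\delta$ and $\log L\le\alpha_p^2/\epsilon$ along the sequence. Theorem 1 eventually gives coverage $p$ with critical value $(1+\delta)^2\alpha_p$. ♢

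### D. Bounds on the Reconstruction Error

The law of $\max_S\big|\|\Pi_Sw\|^2-\dim S\big|$ does not depend on $\theta$. Let $b_\delta$ be its $(1-\delta)$-quantile. Under the conditions of Theorem 1, (2) gives
$$z_S\in I_S((1+\epsilon)\alpha)+\dim S+[-b_\delta,b_\delta]\qquad\text{for all }S\in\mathcal F$$
with probability at least $Q_{\mathcal F}(\alpha)-\epsilon-\delta$. In particular, this holds for any member of $\mathcal F$ selected from the data.

## VI. Nested Subspaces and Best Basis Search

*Proposition 1:*

(a) For a chain of $M$ distinct proper subspaces, $Q_{\mathcal F}(\alpha)=Q(\alpha)^M$.

(b) Let $1\le m\le N/2$. If $\mathcal F$ consists of all spans of at most $m$ vectors from any one of $L$ orthonormal bases, then

$$\sqrt{2m/\pi}-C\le W\le\sqrt{2m/\pi}+\sqrt{2\log L}+C\sqrt{\log(em)}.\tag{13}$$

*Proof:* In Appendix B. ♢

Part (a) shows that nesting alone gives no reduction of a common critical value. The multiscale corrections in [6] vary with the subspaces and are not subject to this limit.

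The family in (b) contains every subspace obtained by choosing a basis from the data and keeping at most $m$ of the largest coefficients. If $m\to\infty$, $m=o(N)$, and $\log L=o(m)$, then Corollary 1 and (9) give, for each fixed $p$,
$$\alpha_p^*=(1+o(1))\sqrt{2m/\pi}.$$
The leading term does not depend on $N$. It is smaller than the union-bound value by the unbounded factor $(1+o(1))\sqrt{\pi\log(N/m)}$.

## VII. Small Discarded Energy and Arbitrary Families

The proof of Theorem 2 uses strong signals and does not constrain the term $b$ in (12). That term governs the subspaces that fit the signal well. To study it, let $\mathcal R$ be the infimum of the $r$ for which some estimators $\hat\rho_S(y)$ satisfy
$$\inf_\theta\Pr\Big\{\max_{S\in\mathcal F}|\hat\rho_S-\sqrt{q_S}|\le r\Big\}\ge\tfrac34.$$
Put $K=\mathrm E\max_S|H_S|$ and $d=\max_Sd_S$.

*Theorem 3:* For every finite family of proper subspaces,

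$$c\left(W^2+\frac{K}{\log(ed)}\right)\le\mathcal R^2\le C(W^2+K).\tag{14}$$

The estimators $\sqrt{(x_S-d_S)_+}$ satisfy the upper bound. For a single subspace, $\mathcal R^2\ge cK$. There are also families with arbitrarily large $d$ for which $\mathcal R^2\le CK/\log(ed)$.

*Proof:* The bounds are proved in Appendix C, and the last assertion in Appendix D. ♢

The connection with (12) is the implication

$$|\hat q-q|\le2a\sqrt q+b\quad\Longrightarrow\quad\big|\sqrt{\hat q_+}-\sqrt q\big|\le2a+\sqrt b.\tag{15}$$

To verify it, divide by $\sqrt{\hat q_+}+\sqrt q$ when this sum exceeds $\sqrt b$. Otherwise the conclusion is immediate.

By (3), (8), and Markov's inequality, the estimates $x_S-d_S$ satisfy (12) with
$$p=3/4,\qquad \alpha=W+3,\qquad b=8K.$$
Conversely, Theorems 2 and 3 show that any estimators satisfying (12) with $p=3/4$ have
$$\alpha\ge W-1,\qquad \alpha^2+b\ge cK/\log(ed).$$

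## VIII. Conclusion

When the codimensions are large and the number of bases is moderate, the intervals of [1] are asymptotically optimal simultaneous bounds with a common critical value, once $Q$ is replaced by $Q_{\mathcal F}$. For arbitrary finite families, the data errors estimate all distances within a factor $C\sqrt{\log(ed)}$ of the minimax error. We have not treated unknown noise variance, optimal subspace-dependent critical values, or the efficient computation of $Q_{\mathcal F}$ for a general family.

## Appendix A: Proof of Theorem 1

We may assume $Q_{\mathcal F}(\alpha)>\epsilon$. Lemma 1 then gives $\alpha\ge\epsilon$ and $W\le\alpha+\sqrt{2\log(1/\epsilon)}$. Hence $A=3\alpha/\epsilon^2$ satisfies
$$A\ge\max\{1,W,\sqrt{\log L}\}.$$
Fix $0<\eta\le1/2$ and assume $s_S\ge A/\eta^6$ for all $S$. We prove that
$$\Pr\Big\{\max_S|\xi_S|/s_S\le\alpha+C\eta A\Big\}\ge Q_{\mathcal F}(\alpha)-C\eta.$$
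Since $s_S^2\ge2d_S$, the theorem follows with $\eta=c\epsilon^3$.

### A. Partition of the Family

Assign each subspace to one of the bases, and work for now in the coordinates of one basis. Identify a subspace with its set $D$ of discarded indices. A subscript $E$ on a vector means that its entries outside $E$ are set to zero. Put
$$\tau_i=\sqrt{4\theta_i^2+2},\qquad \mu(E)=\sum_{i\in E}\tau_i^2,\qquad \xi_E=\sum_{i\in E}(2\theta_iw_i+w_i^2-1).$$
Then $s_D^2=\mu(D)$, and $\operatorname{dist}(E,E')=\sqrt{\mu(E\triangle E')}$ is a metric.

Suppose the sets $D$ shatter an index set $J$. Take $v=1_J$ and choose $D$ with $D\cap J=\{i\in J:g_i>0\}$. This gives $W\ge\sqrt{|J|/(2\pi)}$, so the VC dimension is at most $2\pi A^2$.

Fix a member $D_0$. By (V), any class of traces $D\cap D_0$, or of their complements in $D_0$, has an internal $\rho s_{D_0}$-net of cardinality at most

$$\exp\{CA^2\log(e/\rho)\},\qquad0<\rho\le1.\tag{16}$$

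Since $|D_0|\le s_{D_0}^2$, the whole class has at most $\exp\{CA^2\log(es_{D_0}/A)\}$ members.

By (S), the vectors $u_D(\tau)=\tau_D/s_D$ are covered by $\exp(CA^2/\eta^2)$ balls of radius $\eta$. In the ball centered at $u_{D_1}(\tau)$,
$$\mu(D\setminus D_1)\le\eta^2\mu(D),\qquad\mu(D_1\setminus D)\le\eta^2\mu(D_1),$$
so $1/2\le\mu(D)/\mu(D_1)\le2$.

For these $D$, the vector $\tau_{D\setminus D_1}/s_{D_1}$ is a multiple of $u_D(\tau_{D_1^c})$ with coefficient at most $2\eta$. Thus (S) applies with $a=2\eta A$ and covers these vectors by $\exp(CA^2/\eta^2)$ balls of radius $\eta^2/4$. Subdivide once more according to the traces on $D_1$, using (16) with $\rho=\eta^2/4$.

Doing this in all $L$ bases partitions $\mathcal F$ into $M$ cells, each belonging to one basis, such that

$$\log(2M)\le CA^2/\eta^2,\qquad\mu(D\triangle D')\le\eta^4\mu(D')\quad\text{within each cell}.\tag{17}$$

Choose $t=C_1A/\eta$, with an absolute constant $C_1\ge1$ large enough that $Me^{-t^2/2}\le\eta$.

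### B. Oscillation Within a Cell

Choose a representative $D_0$ of a cell and write $s=s_{D_0}$. Then
$$\xi_D-\xi_{D_0}=\xi_{D\setminus D_0}-\xi_{D_0\setminus D}.$$

Let $V$ be the projection on the coordinates outside $D_0$. By (17), both $\|\theta_{D\setminus D_0}\|$ and $\|P_DV\|_F$ are at most $\eta^2s$. Apply (8) with $v=V\theta$ to the linear part of $\xi_{D\setminus D_0}$, and Lemma 2 to its quadratic part. Except with probability $2e^{-t^2/2}$,
$$\max_D|\xi_{D\setminus D_0}|\le C(\eta^2st+t^2).$$

For the second term, let $\mathcal E=\{D_0\setminus D\}$, with $D$ ranging over the cell. Put $\rho_k=2^{-k}\eta^2$, and let $n\ge1$ be the first index with $\rho_ns\le A$. Set $\mathcal E_0=\{\emptyset\}$ and $\mathcal E_n=\mathcal E$. For $0<k<n$, let $\mathcal E_k$ be a $\rho_ks$-net from (16). For every $1\le k\le n$,
$$\log|\mathcal E_k|\le CA^2\log(e/\rho_k)\le Ckt^2.$$

Each $E\in\mathcal E_k$ has a parent $E'\in\mathcal E_{k-1}$ within distance $\rho_{k-1}s$. Apply (B) to $\xi_E-\xi_{E'}$ with parameter $C\sqrt k\,t$. A union bound over all links shows that, except with probability $Ce^{-t^2/2}$,
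$$\max_{E\in\mathcal E}|\xi_E|\le C\sum_{k=1}^n\big(\rho_{k-1}s\sqrt k\,t+kt^2\big)\le C(\eta^2st+n^2t^2).$$

Here $n^2\le C\log^2(s/A)\le C\sqrt{s/A}$. Since $s/A\ge\eta^{-6}$, both terms of $\xi_D-\xi_{D_0}$ are at most $C\eta As$ in absolute value.

Also $|s_D^2/s^2-1|\le\eta^4$, and (B) gives $|\xi_{D_0}|\le Cst$ except with probability $e^{-t^2}$. Taking a union bound over the cells, with probability at least $1-C\eta$,

$$\left|\frac{\xi_D}{s_D}-\frac{\xi_{D_0}}{s_{D_0}}\right|\le C\eta A\tag{18}$$

for every $D$ and its representative $D_0$.

### C. Comparison on the Representatives

Index the representatives from all bases by $j=1,\dots,M$. Let $w,w',g$ be independent, and put
$$v=2\theta+\sqrt2w',\qquad X_j=\xi_j/s_j,\qquad G_j=\langle P_jv,g\rangle/s_j.$$
Define
$$\Gamma_{jk}=\frac{2\langle P_j(2\theta+w),P_k(\theta+w)\rangle}{s_js_k},\qquad \Sigma_{jk}=\frac{\langle P_jv,P_kv\rangle}{s_js_k}.$$

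We have $\xi_j=\langle w,P_j(2\theta+w)\rangle-\operatorname{tr}P_j$ and $\nabla_w\xi_k=2P_k(\theta+w)$. Gaussian integration by parts therefore gives
$$\mathrm E\,X_j\phi(X)=\sum_k\mathrm E\,\Gamma_{jk}\,\partial_k\phi(X)$$
for smooth $\phi$ with bounded gradient. Given $v$, the vector $G$ is centered Gaussian with covariance $\Sigma$.

The numerators of $\Gamma_{jk}$ and $\Sigma_{jk}$ have the same mean, $4\langle P_j\theta,P_k\theta\rangle+2\operatorname{tr}P_jP_k$. After centering, each has the form in (B), with $\|B\|\le2$ and $\|B\|_F+\|b\|\le C(s_j+s_k)$. Hence

$$\mathrm E\max_{j,k}|\Gamma_{jk}-\mathrm E\Gamma_{jk}|+\mathrm E\max_{j,k}|\Sigma_{jk}-\mathrm E\Sigma_{jk}|\le C\eta^5.\tag{19}$$

As in [11] and [13], use the smooth maximum
$$\Phi(x)=\frac1\beta\log\sum_j(e^{\beta x_j}+e^{-\beta x_j}),\qquad\beta=\frac{\log(2M)}{\eta A}.$$
It lies between $\max_j|x_j|$ and $\max_j|x_j|+\eta A$. Moreover, $\sum_j|\partial_j\Phi|\le1$ and $\sum_{j,k}|\partial_{jk}\Phi|\le2\beta$.

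Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to one below $(1+\eta)\alpha+\eta A$ and zero above $(1+\eta)\alpha+2\eta A$, with $|\psi^{(i)}|\le C(\eta A)^{-i}$ for $i=1,2$. Then $f=\psi\circ\Phi$ satisfies $\sum_{j,k}|\partial_{jk}f|\le C\eta^{-4}$.

With $X^\lambda=\sqrt\lambda X+\sqrt{1-\lambda}\,G$, integration by parts gives
$$\frac{d}{d\lambda}\mathrm Ef(X^\lambda)=\frac12\sum_{j,k}\mathrm E\big[(\Gamma_{jk}-\Sigma_{jk})\,\partial_{jk}f(X^\lambda)\big].$$
By (19), $|\mathrm Ef(X)-\mathrm Ef(G)|\le C\eta$.

Finally, $|G_j|\le\sqrt{\Sigma_{jj}}\,Z(v,g)$ and $\mathrm E\Sigma_{jj}=1$. By (19), $\max_j\Sigma_{jj}\le1+\eta$ except with probability $C\eta^4$. Conditioning on $v$ gives $\mathrm Ef(G)\ge Q_{\mathcal F}(\alpha)-C\eta$. Thus $\max_j|X_j|\le(1+\eta)\alpha+2\eta A$ with probability at least $Q_{\mathcal F}(\alpha)-C\eta$. Together with (18), this proves the claim. ♢

## Appendix B: Proof of Proposition 1

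### A. Chains

Šidák's inequality [19] states that a centered Gaussian vector lies in a symmetric rectangle with probability at least the product of the marginal probabilities. It gives $Q_{\mathcal F}\ge Q^M$.

Write the chain as $S_1\subset\dots\subset S_M$ and put $S_{M+1}=\mathbb R^N$. Choose unit vectors $e_j\in S_{j+1}\cap S_j^\perp$, and let $v=\sum_j\kappa^je_j$. As $\kappa\downarrow0$, the directions $u_{S_j}(v)$ converge to the orthonormal vectors $e_j$. This gives the reverse inequality.

### B. Subspaces of Order at Most $m$

By (G), it suffices to treat one basis. For the lower bound, let $v$ equal one on $2m$ coordinates and zero elsewhere. Split these coordinates according to the sign of $g_i$, and let $S$ be spanned by the smaller group.

By Chebyshev's inequality, with probability at least $1/2$ the other group has at most $m+C\sqrt m$ elements, and its sum of $|g_i|$ is at least $m\sqrt{2/\pi}-C\sqrt m$. On this event $Z(v,g)\ge\sqrt{2m/\pi}-C$. Now apply (8).

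For the upper bound, let $\zeta$ be a standard Gaussian scalar. We first show that
$$\mathrm E|\zeta+k|\le\sqrt{2/\pi+k^2}.$$
Equality holds at $k=0$. For $k\ge0$ and $X=\zeta+k$, the derivative of $(\mathrm E|X|)^2-k^2$ is $2(\mathrm E|X|\,\mathrm E\operatorname{sgn}X-\mathrm EX)$. This is nonpositive because $\mathrm E[\operatorname{sgn}X\mid|X|]=\tanh(k|X|)$ is nondecreasing in $|X|$. Negative $k$ follows by symmetry.

With $\gamma=1/\sqrt{2\pi}$, it follows that for every real $a$,

$$\mathrm E\max\{a\zeta-\gamma a^2,-\gamma\}=\tfrac12\mathrm E|a\zeta+\gamma(1-a^2)|-\tfrac12\gamma(1+a^2)\le0.\tag{20}$$

Fix $v$ and $\rho>0$, and put $a_i=\sqrt m\,v_i/\rho$. If $|D^c|\le m$ and $\|v_D\|\le\rho$, then
$$\sum_{i\in D}a_ig_i\le\sum_i\max\{a_ig_i-\gamma a_i^2,-\gamma\}+2\gamma m.$$
By (20), the maximum of $\langle v_D,g\rangle/\rho$ over these $D$ has mean at most $\sqrt{2m/\pi}$. It is also 1-Lipschitz. The same holds with $-g$ in place of $g$.

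Order the coordinates so that $|v_1|\ge|v_2|\ge\cdots$. Every admissible $D$ has $j=\min D\le m+1$, and
$$b_j\le\|v_D\|\le\sqrt{m+1}\,b_j,\qquad b_j=\max\Big\{|v_j|,\Big(\sum_{i>m}v_i^2\Big)^{1/2}\Big\}.$$
Thus $Cm^3$ values of $\rho$ suffice to approximate every nonzero $\|v_D\|$ from above within a factor $1+1/m$. By (G),
$$\mathrm EZ(v,g)\le(1+1/m)\Big(\sqrt{2m/\pi}+\sqrt{2\log(Cm^3)}\Big).\qquad ♢$$

## Appendix C: Proof of the Bounds in Theorem 3

The upper bound follows from (15) and the choice $\alpha=W+3$, $b=8K$ in Section VII. For the lower bound, suppose that estimators $\hat\rho_S$ attain accuracy $r$. We show that $W\le2r$ and $K\le Cr^2\log(ed)$.

### A. First Consequences

Since $|\hat\rho_S^2-q_S|\le2r\sqrt{q_S}+r^2$ on the success event, Theorem 2 gives $Q_{\mathcal F}(r)\ge3/4$. By Lemma 1, $r\ge1$ and $W\le2r$.

For orthogonal projections $V,V'$ and $\lambda>0$, the Kullback–Leibler divergence satisfies

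$$\mathrm{KL}\big(\mathcal N(0,I+\lambda V)\,\|\,\mathcal N(0,I+\lambda V')\big)\le\tfrac12\lambda^2\|V-V'\|_F^2.\tag{21}$$

Indeed, the sum of the divergences in the two directions equals the right side divided by $1+\lambda$.

Take $S$ with $d_S=d$, and compare $\theta=0$ with $\theta=\sqrt\lambda P_Sg$, where $\lambda=400r^2/d$. Chernoff's bound gives $\Pr\{\chi_d^2\le d/100\}\le0.2$. Hence the event $\hat\rho_S>r$ has probability at most $1/4$ in the first case and at least $0.6$ in the second. Pinsker's inequality and (21) give $d\le Cr^4$.

For a single subspace $K\le\sqrt{2d}$, so this already proves $\mathcal R^2\ge cK$ in that case.

### B. Entropy of the Family

Use the distance $\|P_S-P_{S'}\|_F$, under which $\mathcal F$ has diameter at most $\sqrt{2d}$. We use the local packing method of [20] to obtain an entropy bound of the form known for chaos processes [9], with $r^2$ in place of the expected supremum.

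We claim that, for a large absolute $C_0$ and $C_0r\le\delta\le\sqrt{2d}$, any $\delta$-separated subspaces $S_1,\dots,S_M$ in a ball of radius $2\delta$ satisfy

$$\log M\le Cr^4/\delta^2.\tag{22}$$

First suppose $M\le e^{\delta^2/32}/8$. Draw $j$ uniformly and put $\theta=\sqrt\lambda\,\Pi_jg$, where $\lambda=16r^2/\delta^2$. We have
$$2\|P_k\Pi_j\|_F^2=\|P_k-P_j\|_F^2+d_k-d_j,$$
so $\|P_k\Pi_j\|_F^2\ge\delta^2/2$ whenever $k\ne j$ and $d_k\ge d_j$.

By [21, Lemma 1], if $0\le a_i\le1$ and $\sum_i a_i=h$, then $\Pr\{\sum_i a_ig_i^2\le h/2\}\le e^{-h/16}$. Therefore, with probability at least $7/8$, all these $k$ have $\|P_k\theta\|>2r$, while $P_j\theta=0$.

Among the indices with $\hat\rho_k\le r$, select one with the largest $d_k$. This recovers $j$ with probability at least $5/8$. Fano's inequality and (21) give
$$\tfrac58\log M\le\log2+Cr^4/\delta^2.$$
Since $\delta^2\le2d\le Cr^4$, this proves (22) under the temporary restriction on $M$. For large $C_0$, the right side of (22) is smaller than $\log\lfloor e^{\delta^2/32}/8\rfloor$. A larger packing would thus contain a forbidden subpacking, which proves the claim.

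Put $\delta_k=2^{-k}\sqrt{2d}$. Let $n$ be the last index with $\delta_n\ge C_0r$, or zero if there is none. Start with a one-point net $\mathcal N_0$, and cover each $\delta_{k-1}$-ball by a maximal $\delta_k$-separated subset. By (22), the resulting nets satisfy
$$\log|\mathcal N_k|\le Cr^4/\delta_k^2,\qquad 1\le k\le n.$$

By (B), the expected largest increment of $H$ between a point of $\mathcal N_k$ and its parent is at most
$$C\big(\delta_k\sqrt{\log(2|\mathcal N_k|)}+\log(2|\mathcal N_k|)\big)\le Cr^2.$$
The root contributes at most $\sqrt{2d}\le Cr^2$. Consequently,
$$\mathrm E\max_{S\in\mathcal N_n}|H_S|\le Cr^2\log(ed),\qquad \log|\mathcal N_n|\le Cr^2,\qquad\delta_n\le Cr.$$

### C. The Finest Scale

Let $\mathcal B\subset\mathcal F$ be the ball of radius $\delta_n$ about $S_0\in\mathcal N_n$. It remains to prove that, for $t\ge1$,

$$\Pr\Big\{\max_{S\in\mathcal B}|H_S-H_{S_0}|>C(r+t)^2\Big\}\le Ce^{16r^2-t^2/4}.\tag{23}$$

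A union bound over $\mathcal N_n$ and integration in $t$ then give $K\le Cr^2\log(ed)$.

For $S,S'\in\mathcal B$, we have $\|P_S\Pi_{S'}\|_F\le\|P_S-P_{S'}\|_F\le Cr$ and $|d_S-d_{S'}|\le\|P_S-P_{S'}\|_F^2\le Cr^2$. The vectors $w_1=\Pi_{S_0}w$ and $w_2=P_{S_0}w$ are independent, and
$$\|P_Sw\|^2-\|P_{S_0}w\|^2=\|P_Sw_1\|^2+2\langle P_Sw_1,w_2\rangle-\|\Pi_Sw_2\|^2.$$

Lemma 2 gives $\max_{\mathcal B}\|P_Sw_1\|\le C(r+t)$ except with probability $e^{-t^2}$. The middle term is at most $2\|P_Sw_1\|Z(w_1,w_2)$ in absolute value, so it is controlled by (8).

To bound $Y=\max_{\mathcal B}\|\Pi_Sw_2\|$, we apply the estimators to an auxiliary signal. Given $w$ with $Y>0$, let $S$ be a maximizer and set
$$\theta=4r\,\Pi_Sw_2/Y.$$
Set $\theta=0$ if $Y=0$. Draw $y,y'$ independently from $\mathcal N(\theta,I)$. Let $\hat S$ minimize $\hat\rho_{S'}(y)$ over $S'\in\mathcal B$, and put $v=\Pi_{\hat S}y'$.

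Condition on $w$ with $Y>0$. Since $\theta\in S$, with probability at least $3/4$ we have $\|P_{\hat S}\theta\|\le2r$, and hence $\|\Pi_{\hat S}\theta\|^2\ge12r^2$. Given such a $y$, two events concern $y'$:

- By symmetry, $\langle v,\theta\rangle\ge12r^2$ with probability at least $1/2$.
- The conditional means of $\|P_Sv\|^2$ and $\|P_{S_0}v\|^2$ are at most $Cr^2$. Hence $\|P_Sv\|+\|P_{S_0}v\|\le Cr$ with probability at least $3/4$.

Thus, with conditional probability at least $3/16$ given $w$,
$$3rY\le\langle v,\Pi_Sw_2\rangle=\langle P_{S_0}v,w_2\rangle-\langle P_Sv,w_2\rangle\le Cr\,Z(v,w_2).$$
It follows that
$$\Pr\{Y>C(W+t)\}\le\tfrac{16}3\Pr\{Z(v,w_2)>W+t\}.$$

Consider the reference law under which $w,y,y'$ are independent standard Gaussian vectors. Under this law $v$ is independent of $w$, so the last event has probability at most $e^{-t^2/2}$ by (8). The likelihood ratio of the actual law has second moment $\mathrm E\,e^{2\|\theta\|^2}\le e^{32r^2}$. By the Cauchy–Schwarz inequality, the actual probability is at most $e^{16r^2-t^2/4}$. This proves (23). ♢

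## Appendix D: Necessity of the Logarithm in Theorem 3

### A. Construction

Let $J$ be large, and put $r=2^J$ and $n=r^4$. For $1\le k\le J$, take a maximal $1/2$-separated subset of the unit ball of $\mathbb R^{4^k}$, and multiply it by $2^{-k}$ to obtain $T_k$. Then $|T_k|\le5^{4^k}$. The product $T=T_1\times\dots\times T_J$ lies in the unit ball of $\mathbb R^\ell$, where $\ell\le2\sqrt n$.

Gordon's theorem [22] states that a standard Gaussian matrix with $p$ rows maps a set of unit vectors of Gaussian width $\omega$ to vectors of length $\sqrt p+O(\omega+1)$, with positive probability. The unit tensors $a\otimes x\in\mathbb R^\ell\otimes\mathbb R^n$ have width at most $\sqrt\ell+\sqrt n$. Hence there are an absolute integer $C_2$ and maps $U_a:\mathbb R^n\to\mathbb R^{C_2n}$, linear in $a$, such that
$$\tfrac12\|a\|\|x\|\le\|U_ax\|\le2\|a\|\|x\|.$$

For $\|a\|\le1$, let $S_a=\{(x,U_ax):x\in\mathbb R^n\}$, and take $\mathcal F=\{S_a:a\in T\}$. Here $d=C_2n$, so $J$ has the order of $\log(ed)$.

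The distance from $(x,U_ax)$ to $S_b$ lies between $\|U_{a-b}x\|/3$ and $\|U_{a-b}x\|$. Therefore, for all $\theta$,

$$c\|a-b\|\,\|\Pi_a\theta\|\le\|P_b\Pi_a\theta\|\le C\|a-b\|\,\|\Pi_a\theta\|.\tag{24}$$

Since $P_b-P_a=P_b\Pi_a-\Pi_bP_a$, this also gives $\|P_b-P_a\|\le C\|a-b\|$ and $\|P_b-P_a\|_F\le C\sqrt n\,\|a-b\|$.

### B. Lower Bound on $K$

The symmetrization identity in Lemma 2 gives $K\ge\mathrm E\max_a|\langle P_ag,g'\rangle|$. Since $\log|T|\le C\sqrt n$, with probability at least $1/2$ we have $\|\Pi_ag\|\ge\sqrt n/2$ for all $a\in T$. On this event,
$$\|(P_a-P_b)g\|\ge\|P_b\Pi_ag\|\ge c\sqrt n\,\|a-b\|.$$

The Sudakov–Fernique inequality [15] states that a centered Gaussian process with larger increments has a larger expected maximum. Applying it conditionally on $g$ gives
$$K\ge c\sqrt n\;\mathrm E\max_{a\in T}\langle a,g''\rangle\ge cJr^2,$$
where $g''$ is standard Gaussian in $\mathbb R^\ell$. The last step holds because $2^kT_k$ is a $1/2$-net of the unit ball, so each block contributes at least a constant.

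### C. An Estimator with Error $Cr$

Let $\hat\nu=\sqrt{(\|y\|^2-N)_+}$. By (B) and (15), $|\hat\nu-\|\theta\||\le Cr$ with probability at least $0.95$. We work on this event.

Let $k$ be the least integer in $\{0,\dots,J\}$ with $2^kr\ge\hat\nu$, and take $k=J$ if there is none. Then
$$2^kr\le C(\|\theta\|+r),\qquad\text{and}\qquad \|\theta\|\le C2^kr\ \text{ if }k<J.$$
In particular, $k$ belongs to a deterministic set of at most $C$ values, which depends on $\theta$.

Let $a^{(k)}$ be $a$ with all blocks after the $k$th set to zero. Estimate $\|P_a\theta\|$ by $\sqrt{(x_b-d)_+}$, where $b=a^{(k)}$. Since $\|a-b\|\le2^{-k}$, and $a=b$ if $k=J$, we have
$$\big|\|P_a\theta\|-\|P_b\theta\|\big|\le Cr.$$

For each possible $k$, let $a_*$ minimize $\|P_b\theta\|$ among truncations of level $k$. By (B) and union bounds, the following hold together with probability at least $0.9$:

- $|\langle P_b\theta,w\rangle|\le Cr\|P_b\theta\|$ for all truncations $b$. There are at most $e^{Cr^2}$ of them.
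- $|H_{a^{(j)}}-H_{a^{(j-1)}}|\le Cr^2$ for all $a$ and $j$. At level $j$ there are at most $e^{C4^j}$ links, with Frobenius norm at most $Cr^22^{-j}$ and operator norm at most $C2^{-j}$.
- $|H_{a_*}|\le Cr^2$ for each possible $k$.

Suppose a truncation $b$ of level $k$ first differs from $a_*$ in block $j$. Then $\|b-a_*\|\ge2^{-j-1}$. By (24) and the choice of $a_*$,
$$2\|P_b\theta\|\ge\|P_b\Pi_{a_*}\theta\|\ge c2^{-j}\big(\|\theta\|-\|P_b\theta\|\big),$$
so $2^{-j}\|\theta\|\le C\|P_b\theta\|$. Following the links from $b$ to $a_*$ gives
$$|H_b|\le C(k-j+1)r^2\le C2^{k-j}r^2\le Cr\big(\|P_b\theta\|+r\big).$$
The final bound also holds for $b=a_*$.

Hence $|\xi_b|\le Cr\sqrt{q_b}+Cr^2$ for every truncation of level $k$. By (15), all distances are estimated within $Cr$ with probability at least $0.85$. Therefore $\mathcal R^2\le Cr^2\le CK/\log(ed)$. ♢
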